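\documentclass[10pt,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\Tres}{T_{\rm res}}
\newcommand{\Tdw}{T_{\rm dw}}
\newcommand{\Pe}{\mathrm{Pe}}
\allowdisplaybreaks[1]

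\begin{document}
\title{Limits of Photon-Counting Extremum Seeking\\ in a Hydrodynamic Saddle Trap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With an exact intensity measurement, extremum seeking holds a Brownian particle
in a planar saddle flow for a time exponential in the inverse noise variance
$\sigma^{-2}$. Limits on this guarantee are established when the Gaussian
optical spot is observed through photon arrivals with peak rate $I_0$. The flow
is linear, with strain rate $a$, and only its unstable axis is actuated. The
upper bounds cover every causal controller, even with a known model and an
unconstrained input. At fixed flux, the best mean residence time in a strip of
half-width $L$ is only $a^{-1}\log(1/\sigma)+O(1)$. For background rates up to
$I_0$, exponential residence is possible if and only if $I_0$ is at least of
order $\sigma^{-2}$. Well above this flux, the limits are determined with exact
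constants. Without background, and for large $\Lambda=\log(\sigma^2I_0)$, the
logarithm of the best mean residence time is
$\sigma^{-2}[2a\Lambda+aL\sqrt{2\Lambda}+O(\Lambda^{1/4})]$, uniformly in
$\sigma\le1$. Background light changes only the definition of $\Lambda$. At
fixed noise, residence is therefore polynomial in the flux, because excursions
along the stable, unactuated axis hide the particle. If recapture is allowed
and there is no background, the logarithm of the best mean total time in the
strip is $\sigma^{-2}[a\Lambda^2/2+O(\Lambda^{3/2})]$. At sufficiently high
probing frequency, both expansions are attained by extremum-seeking laws that
are tuned to the noise and light levels but do not know the strain rate, the
flow offset, or the actuator sign.
\end{abstract}

\section{Introduction}\label{secI}

Extremum seeking control (ESC) optimizes a plant by perturbing its input and
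correlating the perturbation with a measured cost \cite{KrsticWang2000}. Its
analysis has been extended to noisy measurements \cite{Stankovic2010} and,
recently, to It\^o dynamics \cite{Scheinker2026,Guay2026}. Guay, Wang, Cao, and
Damjanovic \cite{Guay2026} prove, under a regional Lyapunov condition, that a
dual-mode controller keeps an unknown diffusion near its optimum for a time
$e^{c/\sigma^2}$, where $\sigma$ is the noise amplitude. Their application is a
hydrodynamic saddle trap \cite{Tanyeri2010} with an actuated unstable axis, a
passive stable axis, and a Gaussian optical cost. They point out that their
measurement model leaves out photon arrivals, and they list sensing constraints
as future work. They also bound the exit time from a disk by that of the
passive coordinate. That bound does not restrict confinement along the
actuated axis.

Shot noise is a familiar limitation in single-particle tracking. Position is
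commonly inferred by demodulating the counts from a scanned spot
\cite{Enderlein2000}, and estimators have been designed to approach the
shot-noise limit on tracking error \cite{Berglund2007,Fields2012}. Loss of the
particle is usually assessed through first passage out of the detection volume
during one update; see the survey \cite{vanHeerden2021}. Such calculations
concern a given tracking scheme, rather than all uses of the photon record.

General limitations are known in control theory. Measurement noise bounds the
residence time of linear systems under observer-based feedback
\cite{Meerkov1991}. Noisy channels can make it impossible to keep an unstable
plant bounded almost surely \cite{Matveev2007}, and their reliability
determines which moments can be stabilized \cite{Sahai2006}. Recent
information-theoretic bounds concern expected costs and steady-state
information rates \cite{Pacelli2026,Leighton2026}. In the trap, the quality of
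the channel depends on the state, including a coordinate that the controller
cannot move. To our knowledge, the optimal residence time has not been
determined in this situation.

The present paper studies the trap of \cite{Guay2026} with a photon counter of
peak rate $I_0$ in place of the exact intensity. We bound from above, over all
causal controllers, the first exit time from an axial strip and the total time
spent in it. We then give extremum-seeking laws that approach these bounds.
The results are as follows.
\begin{enumerate}
\item[(i)] At fixed flux, no controller keeps the particle for a mean time
longer than $a^{-1}\log(1/\sigma)+O(1)$, where $a$ is the strain rate. The
correct constant input already achieves this. If the background rate is at most
$I_0$, a flux of order $\sigma^{-2}$ is necessary and sufficient for
exponential residence of the type obtained in \cite{Guay2026}.
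\item[(ii)] At high signal-to-noise ratio, the first two terms of the logarithm
of the optimal mean residence time are found, uniformly in small noise and for
every background rate. At fixed noise and background, this time is
$I_0^{\Pe+o(1)}$, where $\Pe$ is the P\'eclet number of the spot.
\item[(iii)] Recapture changes the scale. At fixed noise and without
background, the optimal mean total time in the strip is
$\exp[(\Pe/4+o(1))\log^2I_0]$. This estimate also has a version that is uniform
in small noise.
\item[(iv)] The expansions in (ii) and (iii) are attained at sufficiently high
probing frequency without a state estimator. The strain rate, offset, and
signed actuator gain need only lie in a known compact set.
\end{enumerate}
The mechanism behind (ii) and (iii) is an excursion of the stable coordinate
into the tail of the spot. The detector goes dark, and the unstable coordinate
leaves unobserved. A brief excursion allows an exit from the strip. Permanent
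loss requires the particle to remain hidden until the flow has spread its
possible positions over more ground than the available light can search.

Several ingredients are classical. We use Gaussian tube estimates
\cite{FreidlinWentzell2012}, stopped Lyapunov functions \cite{Kushner1967},
point-process likelihoods \cite{Bremaud1981}, and the accounting of total
effort from search theory \cite{Stone1975}. The curvature bound used for (i) is
a pathwise relative of Bayesian Cram\'er--Rao bounds \cite{Bobrovsky1975}.

Sections~\ref{secII} and~\ref{secIII} collect the Gaussian estimates and define
the problem. The controller is given in Section~\ref{secIV} and averaged in
Section~\ref{secV}. Section~\ref{secVI} treats low flux, and
Section~\ref{secVII} proves the two high-flux expansions.
Section~\ref{secVIII} states their physical consequences, and
Section~\ref{secIX} lists what remains open.

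\section{Preliminaries}\label{secII}
Fix a half-width $L>0$ and a compact set
$\cP\subset\{(a,b,d)\in\R^3:a>0,\ b\ne0\}$. Positive constants $c,C$ may change
from line to line. These constants, those implied by $O(\cdot)$, and the
thresholds implied by ``$\Lambda$ large'' depend only on $\cP$ and $L$, unless
another parameter is declared fixed. We take $0<\sigma\le1$ and often absorb
prefactors by using $\log(1/\sigma)\le\sigma^{-2}$. The mean of a
$2\pi$-periodic function is denoted by $\avg{\cdot}$.

\subsection{Gaussian estimates}
If $G$ is Gaussian with nonnegative mean and variance at least $V>0$, then
\begin{equation}\label{eq:tail}
 \Prob\{G\ge r\}\ge\frac{c\,e^{-r^2/(2V)}}{1+r/\sqrt V},\qquad r\ge0.
\end{equation}
The same lower bound holds for $\Prob\{|G|\ge r\}$ whatever the mean.

For a Brownian motion $B$, the unstable response
$w_t=\sigma\int_0^te^{a(t-s)}\dd B_s$ has variance at least $\sigma^2t$.
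Projection on the standard normal variable
$\zeta=\sqrt{2a}\int_0^\infty e^{-as}\dd B_s$ gives
\begin{equation}\label{eq:split}
 w_t=\zeta g(t)+w_t^\perp,\qquad g(t)=\sigma\sqrt{2/a}\,\sinh(at),
\end{equation}
where the process $w^\perp$ is independent of $\zeta$. We note that
\begin{equation}\label{eq:g}
 g(s)\le e^{-a(t-s)}g(t),\qquad 0\le s\le t.
\end{equation}
The solution $t_\sigma$ of $g(t_\sigma)=1$ satisfies
$t_\sigma\le a^{-1}\log(1/\sigma)+C$.

The first lemma bounds the probability that the stable coordinate stays above
a prescribed curve.

\begin{lemma}\label{lem:tube}
Let $\dd y_t=-ay_t\dd t+\sigma\dd B_t$, $\eta\in C^1[0,T]$, $y_0\ge\eta_0$, and
$0<\eps\le1$. The probability that $y_t\ge\eta_t-\eps$ for all $t\le T$ is at
least
\[
 \exp\Big[-\frac1{2\sigma^2}\int_0^T(\dot\eta+a\eta)^2\dd t
          -C\Big(1+\frac T{\eps^2}\Big)\Big].
\]
\end{lemma}
\begin{proof}
Let $y^0$ be the solution from zero and $h_t=\eta_t-\eta_0e^{-at}$. It suffices
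that $|y^0-h|\le\eps$ on $[0,T]$. The squared Cameron--Martin norm of $h$ is
$\|h\|^2=\sigma^{-2}\int_0^T(\dot\eta+a\eta)^2\dd t$. By the Cameron--Martin
formula and the symmetry of the centered tube, this event has probability at
least $e^{-\|h\|^2/2}\Prob\{\sup_{t\le T}|y_t^0|\le\eps\}$. The last factor is
smallest for $\sigma=1$. In that case, by scaling, a path starting in
$[-\eps/2,\eps/2]$ stays in $[-\eps,\eps]$ for time $\eps^2$ and ends in
$[-\eps/2,\eps/2]$ with probability at least $c$. Iterating
$\lceil T/\eps^2\rceil$ times proves the claim.
\end{proof}

\subsection{A bound on the probability of avoiding detection}
\begin{lemma}\label{lem:miss}
Let $p$ be a positive $C^2$ probability density on $\R$ with
$-(\log p)''\le K$, where $K\ge0$. For every integrable $F\ge0$,
\[
 \int_\R pe^{-F}\ge\frac12\exp\Big(-\frac K2-\int_\R F\Big).
\]
\end{lemma}
\begin{proof}
Fix $\chi\in\R$. On one of the two unit intervals with endpoint $\chi$, chosen
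by the sign of $p'(\chi)$, Taylor's formula gives $p\ge e^{-K/2}p(\chi)$.
Jensen's inequality on that interval yields
\[
 \int_{\chi-1}^{\chi+1}pe^{-F}\ge p(\chi)\exp\Big(-\frac K2-\int_\R F\Big).
\]
Integration over $\chi$ completes the proof.
\end{proof}

\section{Problem Formulation}\label{secIII}
In units of the spot width, the trap of \cite[Sec.~VIII]{Guay2026} is
\begin{equation}\label{eq:plant}
\begin{aligned}
 \dd x_t&=(ax_t+d+bu_t)\dd t+\sigma\dd B_{1,t},\\
 \dd y_t&=-ay_t\dd t+\sigma\dd B_{2,t},
\end{aligned}
\end{equation}
with independent Brownian motions. The detector reports the arrival times
$T_1<T_2<\cdots$ of a counting process with intensity
\begin{equation}\label{eq:rate}
 I_b+I_t^{\rm s},\qquad I_t^{\rm s}=I_0e^{-(x_t^2+y_t^2)/2}.
\end{equation}
Here $I_b$ is the background rate. We construct the record by thinning.
Candidate times form an independent Poisson process of rate $I_b+I_0$. Each
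carries an independent uniform mark on $[0,I_b+I_0]$ and is accepted if its mark
is below the intensity \eqref{eq:rate}.

\begin{assumption}\label{ass:model}
The parameters satisfy $(a,b,d)\in\cP$, $0<\sigma\le1$, $I_0\ge1$, and
$I_b\ge0$. Equations \eqref{eq:plant}--\eqref{eq:rate} hold on the whole plane,
and $x_0=y_0=0$.
\end{assumption}

\begin{definition}\label{def:controller}
A controller is a measurable map that assigns a locally integrable input to
each value of an independent random seed and each locally finite record, in
such a way that $u_t$ depends only on the seed and the arrivals before $t$.
\end{definition}

A controller may depend on all parameters and has no amplitude or bandwidth
limit. The cosine law of \cite{Guay2026}, fed with any causal estimate of the
intensity, is included. We define the residence time and the dwell time by
\[
 \tau=\inf\{t:|x_t|\ge L\},\qquad
 \Theta=\int_0^\infty\ind_{\{|x_t|<L\}}\dd t.
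\]
The dwell time gives credit for recapture. The objective is to estimate
\[
 \Tres=\sup\E\tau,\qquad \Tdw=\sup\E\Theta,
\]
where the suprema run over all controllers. Clearly $\Tres\le\Tdw$.

Let $(\cF_t)$ be the filtration generated by the seed, the Brownian motions,
and the marked candidates. Given the record up to a stopping time, the input
that will be applied if no further photon arrives is already determined. We
call the solution $x^\circ$ of the first equation of \eqref{eq:plant} under this
input the \emph{dark continuation}. It agrees with $x$ until the next arrival.
If $I_b=0$, then, given $\cF_S$ and both Brownian paths, the probability of no
arrival after a finite stopping time $S$ is
\begin{equation}\label{eq:dark}
 \exp\Big(-I_0\int_S^\infty e^{-[(x_t^\circ)^2+y_t^2]/2}\dd t\Big).
\end{equation}

\section{Photon-Demodulation Controller}\label{secIV}
We choose a smooth, odd, $2\pi$-periodic waveform $\xi$, a gain $k>0$, and a
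frequency $\omega>0$. The feedback is
\begin{equation}\label{eq:controller}
 u_t=\omega\xi'(\omega t)
     +k\omega\sum_{i:\;t-1/\omega\le T_i<t}\xi(\omega T_i).
\end{equation}
The first term displaces the particle by $b\xi(\omega t)$ about the center
\[
 z_t^\omega=x_t-b\xi(\omega t).
\]
After each photon, the second term moves the center by $k$ times the
displacement at which that photon was seen. Both terms pass through the same
actuator, so the sign of $b$ is not needed. This is the usual
perturb-and-demodulate structure \cite{KrsticWang2000,Enderlein2000}. What is
new here is its optimality.

\begin{definition}\label{def:robust}
A performance bound is \emph{attained robustly} if there are $\xi,k,\omega_0$,
depending only on $\cP,L,\sigma,I_0,I_b$, such that \eqref{eq:controller}
satisfies the bound for every $(a,b,d)\in\cP$ and every $\omega\ge\omega_0$.
\end{definition}

\section{Averaged Dynamics}\label{secV}
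Write $v=b\xi(\theta)$, which has a symmetric distribution when $\theta$ is
uniform. The averaged process $(\bar z,y)$ starts at the origin. Between
candidates, $\dd\bar z_t=(a\bar z_t+d)\dd t+\sigma\dd B_{1,t}$. Each candidate
receives an independent uniform phase and is tested at the position
$(\bar z+v,y)$. If it is accepted, $\bar z$ jumps by $kv$. The generator is
\begin{equation}\label{eq:generator}
\begin{split}
 \cL W={}&(az+d)W_z-ayW_y+\tfrac12\sigma^2(W_{zz}+W_{yy})\\
 &+\Big\langle\big(I_b+I_0e^{-[(z+v)^2+y^2]/2}\big)\\
 &\qquad\times\big[W(z+kv,y)-W(z,y)\big]\Big\rangle.
\end{split}
\end{equation}

\begin{proposition}\label{prop:average}
Fix $T<\infty$ and all parameters except $\omega$. Along any sequence
$\omega\to\infty$, the closed loops and the averaged process can be realized
on one probability space, with a common $y$, so that almost surely
\begin{gather}
 \sup_{t\le T}|z_t^\omega|\to\sup_{t\le T}|\bar z_t|,\label{eq:av-sup}\\
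 \liminf\int_0^T\ind_{\{|x_t|<L\}}\dd t
 \ge\int_0^T\avg{\ind_{\{|\bar z_t+v|<L\}}}\dd t.\label{eq:av-occ}
\end{gather}
The same holds if $(a,b,d,T)$ also varies along a convergent sequence.
\end{proposition}
\begin{proof}
Given their number, the candidate times $s_i$ in $[0,T+1]$ have a joint
density. By the Riemann--Lebesgue lemma, the times and their phases
$\omega s_i\bmod2\pi$ converge jointly in law to the times and independent
uniform phases. By Skorokhod's representation we may take this convergence to
be almost sure. We use the same Brownian motions and marks for all $\omega$.

Apart from the correction pulses, the equation for $z^\omega$ differs from that
for $\bar z$ by the drift $ab\xi(\omega t)$. Since $\avg\xi=0$, its
contribution to the solution is $O(1/\omega)$, uniformly on $[0,T+1]$. For large
$\omega$ each pulse ends before the next candidate. Almost surely no mark equals
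its limiting acceptance threshold. Induction over the candidates therefore
shows that the two processes eventually accept the same ones, and that
$z^\omega\to\bar z$ uniformly away from the times $s_i$. Near $s_i$, the path
$z^\omega$ is asymptotically close to the segment joining $\bar z_{s_i-}$ and
$\bar z_{s_i}$. Almost surely $T$ is not a candidate time, so \eqref{eq:av-sup}
follows.

For \eqref{eq:av-occ}, remove small neighborhoods of the $s_i$ and split the
rest of $[0,T]$ into intervals on which $\bar z$ varies by less than $\delta$.
Periodicity of $\xi(\omega t)$ on each interval gives the lower bound on the
remaining set, with $L-3\delta$ in place of $L$. We then let $\delta$ and the
neighborhoods shrink. Convergent parameters do not affect any step.
\end{proof}

We use the proposition as follows. If the averaged process is confined up to a
horizon $T$ with probability at least $q$, then the closed-loop center is
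confined to any slightly larger interval with probability at least $q-o(1)$ as
$\omega\to\infty$. Our horizons depend continuously on $(a,b,d)$, so the last
assertion and compactness of $\cP$ give a common threshold $\omega_0$.

Let $\bar\tau_R=\inf\{t:|\bar z_t|\ge R\}$. Our test functions are positive
continuous products $W=\phi(y)\psi(z)$, with $\phi$ of class $C^2$. The factor
$\psi$ is $C^2$ on $[-R,R]$, except possibly at one point where $\psi'$ jumps
downward. The local-time term in the It\^o--Tanaka formula is then nonpositive.
Localization and Fatou's lemma give, for stopping times $S\le\bar\tau_R\wedge T$,
\begin{equation}\label{eq:dynkin}
 \E W(\bar z_S,y_S)\le W(0,0)+\E\int_0^S(\cL W)^+(\bar z_t,y_t)\dd t.
\end{equation}
The next lemma quantifies the restoring effect of sinusoidal probing. Put
$\bar b=\max_\cP|b|$.

\begin{lemma}\label{lem:exp}
Let $\xi=(\eps/\bar b)\sin\theta$ and $0<k\lambda\le\eps\le L$. For $|z|\le L$,
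\begin{equation}\label{eq:exp}
\begin{split}
 e^{-\lambda z}\cL e^{\lambda z}\le{}&C\lambda+\tfrac12\sigma^2\lambda^2
      +CI_b(k\lambda)^2\\
 &+I_0k\lambda\,e^{-y^2/2}\times
 \begin{cases}-c\eps^3,&z\ge\eps,\\ C,&z<\eps.\end{cases}
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
The first two terms bound the drift and diffusion. Since $|v|\le\eps$ and $v$
is symmetric, the background contributes
$I_b\avg{\cosh(k\lambda v)-1}\le CI_b(k\lambda)^2$. The signal contributes
$I_0e^{-y^2/2}J$, where
\[
\begin{split}
 J&=\avg{e^{-(z+v)^2/2}(e^{k\lambda v}-1)}\\
  &=\avg{e^{-(z^2+v^2)/2}\big[\cosh((z-k\lambda)v)-\cosh(zv)\big]}.
\end{split}
\]
The first expression is at most $Ck\lambda$. If $z\ge\eps$, then
$0\le z-k\lambda\le z$, and the bracket is at most $-k\lambda zv^2/2$. Finally,
$\avg{v^2}\ge c\eps^2$.
\end{proof}

\section{Residence at Low Flux}\label{secVI}
At a finite count rate, the detector cannot resolve the small displacements
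that the flow later amplifies. After time $t_\sigma$, the position is uncertain
on a scale that does not shrink with $\sigma$. A typical photon then has a
probability of being the last one that is bounded below independently of
$\sigma$.

\begin{theorem}\label{thm:low}
Let Assumption~\ref{ass:model} hold. Then
\begin{equation}\label{eq:low}
 \frac1a\log\frac1\sigma-C\le\Tres\le\Tdw\le\frac1a\log\frac1\sigma+e^{CI_0},
\end{equation}
and the first inequality is achieved by $u\equiv-d/b$. If $I_b\le I_0$ and
$m:=\min\{I_0,\sigma^{-2}\}\ge C$, the bound
\begin{equation}\label{eq:low-ach}
 \Prob\big\{\max(|x_t|,|y_t|)<L\ \text{for all }t\le e^{cm}\big\}\ge1-e^{-cm}
\end{equation}
is attained robustly.
\end{theorem}
\begin{proof}
With $u\equiv-d/b$, we have $|x_t|\le\sigma e^{at}M_*$, where
$M_*=\sup_t|\int_0^te^{-as}\dd B_{1,s}|$ and $\E M_*\le C$. Thus
$a\tau\ge\log(L/(\sigma M_*))$, and Jensen's inequality gives the first bound.

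For the upper bound, we may assume that the intensity is $I_0e^{-x_t^2/2}$. A
controller that receives this record can use its seed to simulate $y$, retain
each arrival with probability $e^{-y^2/2}$, and add background arrivals. It can
therefore reproduce any closed loop of the original problem.

Decompose the response to $B_1$ as in \eqref{eq:split}. Then
$x_t=\zeta g(t)+f_t$, where $f_t$ is determined by the seed, $w^\perp$, and the
arrivals before $t$. Condition on the seed, on $w^\perp$, and on
$T_1,\ldots,T_j$, with $T_j<\infty$. By Bayes' formula, the conditional density
of $\zeta$ is proportional to
\[
 \exp\Big(-\frac{\zeta^2}2-\sum_{i\le j}\frac{x_{T_i}^2}2
          -I_0\int_0^{T_j}e^{-x_t^2/2}\dd t\Big).
\]
The second derivative of $e^{-x^2/2}$ is at most one. By \eqref{eq:g}, the
conditional density $p$ of $\chi=\zeta g(T_j)$ satisfies
\[
 -(\log p)''\le g(T_j)^{-2}+\Sigma_j+\frac{I_0}{2a},
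\]
where $\Sigma_j=\sum_{i\le j}e^{-2a(T_j-T_i)}$. The exposure along the dark
continuation is
\[
 F(\chi)=I_0\int_{T_j}^\infty
 \exp\Big[-\frac12\Big(\frac{g(t)}{g(T_j)}\chi+f_t^\circ\Big)^2\Big]\dd t,
\]
with $f^\circ$ fixed by the conditioning. Tonelli's theorem and \eqref{eq:g}
give $\int_\R F\le\sqrt{2\pi}I_0/a$, whatever the input.

Set $M=2+I_0/a$. Call the $j$th photon regular if $t_\sigma<T_j<\infty$ and
$\Sigma_j\le M$. By Lemma~\ref{lem:miss}, a regular photon is the last one with
conditional probability at least $e^{-CI_0}$. At most one photon is the last,
so the expected number of regular photons is at most $e^{CI_0}$.

Let $n_T<\infty$ be the expected number of arrivals in $(t_\sigma,T]$. The
intensity is at most $I_0$. Hence, for every finite stopping time $S$, the
conditional mean of $\sum_{T_j>S}e^{-2a(T_j-S)}$ is at most $I_0/(2a)$. We apply
this at each $T_i\in(t_\sigma,T]$, and at $t_\sigma$ for the earlier arrivals,
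to obtain
\[
 \E\sum_{t_\sigma<T_j\le T}\Sigma_j
 \le\Big(1+\frac{I_0}{2a}\Big)n_T+\Big(\frac{I_0}{2a}\Big)^2.
\]
Each photon in $(t_\sigma,T]$ that is not regular contributes more than $M$ to
this sum. Therefore $n_T\le e^{CI_0}+n_T/2+I_0/(4a)$, and $n_T\le e^{CI_0}$ with
a larger constant. Since the intensity in the strip is at least
$I_0e^{-L^2/2}$,
\[
 \E\Theta\le t_\sigma+e^{L^2/2}I_0^{-1}\sup_Tn_T.
\]
This proves \eqref{eq:low}.

For \eqref{eq:low-ach}, use the waveform of Lemma~\ref{lem:exp} with
$\eps=L/4$, and put $R=2\eps$,
\begin{equation}\label{eq:low-gain}
 \lambda=c_0^2\min\{I_0,\sqrt{I_0}/\sigma\},\qquad k=c_0/\lambda.
\end{equation}
For $|y|<L$ and $\eps\le z\le R$, the right side of \eqref{eq:exp} is at most
$(Cc_0^2-cc_0)I_0$. We fix $c_0\le\min\{1,\eps\}$ so that this is negative. For
$-R\le z<\eps$, we have $\cL e^{\lambda z}\le CI_0e^{\lambda\eps}$. Let $\tau_y$
be the first time that $|y|=L$. Applying \eqref{eq:dynkin} to $e^{\lambda z}$
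and, symmetrically, to $e^{-\lambda z}$ gives
\begin{equation}\label{eq:low-z}
 \Prob\{\bar\tau_R\le T\wedge\tau_y\}\le2(1+CI_0T)e^{-\lambda\eps}.
\end{equation}
The function $\phi_0(y)=e^{ay^2/(2\sigma^2)}$ satisfies
\begin{equation}\label{eq:phi0}
 \cL\phi_0=\Big(\frac a2-\frac{a^2y^2}{2\sigma^2}\Big)\phi_0\le C,
\end{equation}
so $\Prob\{\tau_y\le T\}\le(1+CT)e^{-aL^2/(2\sigma^2)}$. Moreover,
$\lambda\ge c\max\{m,\sqrt{I_0}\}$. For large $m$ and a small enough $c$, the two
probabilities sum to at most $e^{-cm}/2$ at $T=e^{cm}$. Since
$|x|\le|z^\omega|+\eps$ and $R+\eps<L$, Proposition~\ref{prop:average}
completes the proof.
\end{proof}

\section{Residence and Recapture at High Flux}\label{secVII}
Define
\begin{equation}\label{eq:Lambda}
 \nu=\sqrt{1+\sigma^2I_b},\qquad \mu=\frac{\sigma^2I_0}\nu,\qquad
 \Lambda=\log\mu.
\end{equation}
On the scale $\sigma^{-2}$ of the exit exponents, the particle becomes
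invisible when $|y|$ exceeds $\rho:=\sqrt{2\Lambda}$.

\subsection{The optimal residence time}
The following calculation explains the next theorem. Reaching the level $\rho$
has action $a\rho^2$. Remaining there for a time $t$ adds $a^2\rho^2t/2$, and
diffusing across the half-width in that time adds $L^2/(2t)$. The sum is
smallest at $t=L/(a\rho)$, where it equals $a\rho^2+aL\rho$.

\begin{theorem}\label{thm:res}
Let Assumption~\ref{ass:model} hold, with any $I_b\ge0$. For $\Lambda$ large,
\begin{equation}\label{eq:res}
 \sigma^2\log\Tres=2a\Lambda+aL\sqrt{2\Lambda}+O(\Lambda^{1/4}).
\end{equation}
The lower bound in \eqref{eq:res} is attained robustly with a sinusoidal
waveform.
\end{theorem}
\begin{proof}
Set $\eps=\rho^{-1/2}$ throughout.

\emph{Upper bound.} Fix a controller. Divide time into blocks, each consisting
of a rising interval of length $t_{\rm r}=a^{-1}\log\rho$ followed by a holding
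interval of length $t_{\rm h}=L/(a\rho)$. Condition on the past at the start of a
block. By symmetry, suppose that $y\ge0$ at that time.

At the end of the rising interval, $y$ is Gaussian with nonnegative mean and
variance $\sigma^2(1-\rho^{-2})/(2a)$. By \eqref{eq:tail}, it exceeds
$\rho+\eps$ with probability at least
$\exp[-\sigma^{-2}(a\rho^2+C\sqrt\rho)]$. Given this, Lemma~\ref{lem:tube} with
$\eta\equiv\rho+\eps$ shows that $y\ge\rho$ throughout the holding interval with
probability at least $\exp[-\sigma^{-2}(aL\rho/2+C)]$.

Now condition on the past at the start of the holding interval and on such a
path of $y$. During this interval $I^{\rm s}\le\nu/\sigma^2$. Let $\mathcal E$ be
the event that $|x|\ge L$ at its end. Define $\dd\Q=D\,\dd\Prob$, where
\[
 D=\exp\Big(\int I_t^{\rm s}\dd t\Big)\prod_i\frac{I_b}{I_b+I_{T_i}^{\rm s}},
\]
and the integral and product run over the holding interval. By Girsanov's
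theorem for point processes \cite[Ch.~VI]{Bremaud1981}, under $\Q$ the record
is Poisson with rate $I_b$, and $B_1$ remains a Brownian motion in their joint
filtration. The two are consequently independent. Given the record, the final
value of $x$ is then Gaussian with variance at least $\sigma^2t_{\rm h}$. By
\eqref{eq:tail},
\[
 \Q(\mathcal E)\ge q_0:=\exp[-\sigma^{-2}(aL\rho/2+C\sqrt\rho)].
\]
To return to $\Prob$, note that $\E_\Q[D^\rho\exp(-\int\kappa_t\dd t)]=1$, where
\[
 \kappa_t=\rho I_t^{\rm s}-I_b\big[1-(1+I_t^{\rm s}/I_b)^{-\rho}\big]
\]
and the second term is zero if $I_b=0$. If $\sigma^2I_b\le1$, we use
$\kappa_t\le\rho I_t^{\rm s}$. Otherwise we use
$\kappa_t\le\rho(\rho+1)(I_t^{\rm s})^2/(2I_b)$. In both cases
$\kappa_t\le C\rho^2/\sigma^2$, so $\E_\Q D^\rho\le e^{C\rho/\sigma^2}$. For a
large enough constant $C_1$, Markov's inequality gives
$\Q\{D>e^{C_1/\sigma^2}\}\le q_0/2$. It follows that
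$\Prob(\mathcal E)\ge e^{-C_1/\sigma^2}q_0/2$.

Multiplying the three estimates, each block ends outside the strip with
conditional probability at least
\[
 q=\exp[-\sigma^{-2}(a\rho^2+aL\rho+C\sqrt\rho)].
\]
Thus $\E\tau\le(t_{\rm r}+t_{\rm h})/q$, which is the upper bound.

\emph{Lower bound.} Take $\xi=(\eps/\bar b)\sin\theta$ and set
\[
 \beta=\frac{a\rho}{\sigma^2},\quad
 \lambda_1=\frac{a(\rho-\sqrt\rho)}{\sigma^2},\quad
 \lambda_2=\frac{\rho^3}{\sigma^2},\quad
 k=\frac\eps{\nu\lambda_2}.
\]
The waveform and the gain do not depend on $(a,b,d)$. With $R=L-2\eps$, we use
the test function $W=\phi(y)\psi(z)$, where
\begin{align*}
 \phi&=1+\phi_1,\qquad \phi_1(y)=2e^{-\beta(\rho-2\eps)}\cosh(\beta y),\\
 \psi(z)&=\min\{e^{\lambda_1(z-2\eps)},\,e^{\lambda_2(z-2\eps)}\}.
\end{align*}
The exponent $\lambda_1$ is active for $z>2\eps$, and $\lambda_2$ is active for
$z<2\eps$. Because $\psi$ is a minimum, its jump term is bounded by that of the
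active exponential. Lemma~\ref{lem:exp} therefore applies on each side.

Call $y$ dark if $|y|>\rho-\eps$ and bright otherwise. Then
$\mu e^{-y^2/2}\le e^{\sqrt\rho}$ for dark $y$, and
$\mu e^{-y^2/2}\ge e^{\sqrt\rho}/2$ for bright $y$. Direct calculation gives
\[
 \cL\phi=a\beta\,[\rho/2-y\tanh(\beta y)]\,\phi_1
 \le\frac{a^2\rho^2}{2\sigma^2}\phi.
\]
For dark $y$ and large $\rho$, we have $y\tanh(\beta y)\ge\rho-2\eps$ and
$\phi_1\ge e^{a\sqrt\rho}$. Hence
\begin{equation}\label{eq:phi-dark}
 \cL\phi\le-\frac{a^2(\rho^2-\rho)}{2\sigma^2}\phi
 \qquad\text{for dark }y.
\end{equation}
For $i=1,2$, the choice of $k$ gives $k\lambda_i\le\eps$,
$I_b(k\lambda_i)^2\le\sigma^{-2}$, and
\[
 c\rho^{-5/2}\mu\le\sigma^2I_0k\lambda_i\le\mu.
\]
We now estimate $\cL W$ on $|z|<R$ in four regions, taking $\rho$ large.

If $y$ is bright and $z\ge\eps$, the feedback dominates:
\[
 \sigma^2\cL W/W\le C\rho^6-c\rho^{-4}e^{\sqrt\rho}\le0.
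\]
If $y$ is dark and $z>2\eps$, the signal term is nonpositive, and
\eqref{eq:phi-dark} gives
\[
 \frac{\sigma^2\cL W}W\le C\rho
 +\frac{a^2}2\big[(\rho-\sqrt\rho)^2-\rho^2+\rho\big]\le0.
\]
If $y$ is bright and $z<\eps$, then $\phi\le3e^{\beta\eps}$ and
$\psi\le e^{-\lambda_2\eps}$. Since $\lambda_2\eps=\rho^{5/2}/\sigma^2$,
\[
 \cL W\le C\sigma^{-2}(\rho^6+\mu)e^{(\beta-\lambda_2)\eps}
 \le e^{-a\rho^2/\sigma^2}.
\]
Finally, if $y$ is dark and $z<2\eps$, then $\psi\le1$ and
$\cL W\le C\sigma^{-2}e^{\sqrt\rho}\phi(y)$.

For dark $y$ we have $\phi(y)\le3e^{2\beta(|y|-\rho+2\eps)}$. The variable $y_t$
is centered Gaussian with variance at most $\sigma^2/(2a)$, so
\[
\begin{split}
 \E[\phi(y_t)\ind_{\{y_t\text{ dark}\}}]
 &\le6\exp\big[\beta^2\sigma^2/a-2\beta(\rho-2\eps)\big]\\
 &=6\exp[-\sigma^{-2}(a\rho^2-4a\sqrt\rho)].
\end{split}
\]
Also, $W(0,0)\le e^{-a\rho^2/\sigma^2}$, and for $z\ge R$,
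\[
 W\ge e^{\lambda_1(L-4\eps)}\ge\exp[\sigma^{-2}(aL\rho-C\sqrt\rho)].
\]
Apply \eqref{eq:dynkin} to $W$ and to its reflection in $z$, for which the same
estimates hold. We obtain
\[
 \Prob\{\bar\tau_R\le T\}
 \le(1+T)e^{-(a\rho^2+aL\rho-C\sqrt\rho)/\sigma^2}.
\]
This is at most $1/4$ for $T=\exp[\sigma^{-2}(a\rho^2+aL\rho-C_2\sqrt\rho)]$
with a suitable constant $C_2$. Since $|x|\le|z^\omega|+\eps$ and $R+\eps<L$,
Proposition~\ref{prop:average} gives $\E\tau\ge T/2$ for all large $\omega$.
\end{proof}

\subsection{The optimal dwell time}
A particle that has left the strip can be found again. After it has been hidden
for a time $t$, its possible positions cover a length of order $e^{at}$, which
dilutes the search by the same factor. To remain undetected it then needs only
$y_t^2\ge2(\Lambda-at)$. The leading action of this slow return is
$a\Lambda^2/2$. We show that every controller loses the particle in this way,
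and that a waveform which spends comparable time at every scale rules out
cheaper ways. Scale-free allocations of this kind also appear in harmonic
search \cite{Feinerman2012}.

\begin{theorem}\label{thm:dwell}
Let Assumption~\ref{ass:model} hold with $I_b=0$, so that
$\Lambda=\log(\sigma^2I_0)$. For $\Lambda$ large,
\begin{equation}\label{eq:dwell}
 \sigma^2\log\Tdw=\frac a2\Lambda^2+O(\Lambda^{3/2}).
\end{equation}
The lower bound in \eqref{eq:dwell} is attained robustly with
$\xi(\theta)=\sinh(2\Lambda\sin\theta)$ and $k=\sigma^2/2$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Fix a controller. Put $S_0=0$, and let $S_{j+1}$ be the
first arrival after $S_j+1$, or $\infty$ if there is none. Condition on
$\cF_{S_j}$, with $S_j<\infty$, and suppose by symmetry that $y_{S_j}\ge0$. We
measure time from $S_j+1$ and set
\[
 \eta_t=1+\sqrt{2(\Lambda+1-at)},\qquad0\le t\le\Lambda/a.
\]
By \eqref{eq:tail}, $y$ exceeds $\eta_0$ at the new time origin with probability
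at least $e^{-C\Lambda/\sigma^2}$. Since $-a\le\dot\eta\le0$ and $\eta\ge1$,
\[
 \frac12\int_0^{\Lambda/a}(\dot\eta+a\eta)^2\dd t
 \le\frac{a^2}2\int_0^{\Lambda/a}\eta^2\dd t
 \le\frac{a\Lambda^2}2+C\Lambda^{3/2}.
\]
Lemma~\ref{lem:tube} with $\eps=1$ shows that, with probability at least
$\exp[-\sigma^{-2}(a\Lambda^2/2+C\Lambda^{3/2})]$, we have
$y_t^2/2\ge\Lambda-at$ on $[0,\Lambda/a]$. On this event,
\begin{equation}\label{eq:exposure}
 I_0\int_0^\infty e^{-y_t^2/2}e^{-at}\dd t\le\frac{\Lambda+1}{a\sigma^2}.
\end{equation}

Apply \eqref{eq:split} to the increments of $B_1$ after the new origin.
Condition on $\cF_{S_j+1}$, on $w^\perp$, and on a path $y$ satisfying
\eqref{eq:exposure}. The dark continuation is $x_t^\circ=\zeta g(t)+f_t^\circ$,
where $f^\circ$ is fixed and $\zeta$ is standard normal. The law of $\zeta$
dominates $ce^{-1/(2\sigma^2)}$ times the uniform law on $[0,1/\sigma]$. Under
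that uniform law, the mean of $e^{-(x_t^\circ)^2/2}$ is at most
\[
 \min\{1,\sqrt{2\pi}\,\sigma/g(t)\}\le Ce^{-at}.
\]
By \eqref{eq:dark}, \eqref{eq:exposure}, and Jensen's inequality, no further
photon arrives with conditional probability at least $e^{-C\Lambda/\sigma^2}$.
Altogether,
\[
 \Prob\{S_{j+1}=\infty\mid\cF_{S_j}\}\ge
 q:=e^{-(a\Lambda^2/2+C\Lambda^{3/2})/\sigma^2},
\]
and so $\sum_j\Prob\{S_j<\infty\}\le1/q$.

The state equals its dark continuation on $[S_j+1,S_{j+1})$. Given $\cF_{S_j}$,
the mean time in the strip during $[S_j,S_{j+1})$ is therefore at most
\[
 1+\int_0^\infty\min\{1,L/g(t)\}\dd t\le t_\sigma+C.
\]
Hence $\E\Theta\le(t_\sigma+C)/q$, which is the upper bound.

\emph{Lower bound.} The density of $\sin\theta$ is at least $1/\pi$ on
$(-1,1)$. For large $\Lambda$, the density $p_v$ of $v=b\xi(\theta)$ thus
satisfies
\begin{equation}\label{eq:density}
 p_v(s)\ge\frac c{\Lambda(1+|s|)},\qquad|s|\le2\mu.
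\end{equation}
Set $R=e^{\Lambda-3\sqrt\Lambda}$, $r=r(z)=\frac12\log(1+z^2)$, and
\[
 U(z)=a\int_0^{r(z)}(\Lambda-2\sqrt\Lambda-s)^+\dd s.
\]
The function $U$ is even, nondecreasing in $|z|$, and smooth on $[-R,R]$, where
$U''\le a\Lambda/(1+z^2)$. Everywhere, $|U'|\le a\Lambda|z|/(1+z^2)$. For large
$\Lambda$, we also have $U'(z)\ge1/(2z)$ on $[1,R]$, and
\begin{equation}\label{eq:U-values}
 U(\Lambda)\le C\Lambda\log\Lambda,\qquad
 U(R)\ge\tfrac a2(\Lambda-3\sqrt\Lambda)^2.
\end{equation}
Since $|U'|\le a$ outside $(-\Lambda,\Lambda)$,
\begin{equation}\label{eq:U-step}
 U(z+kv)\le U(\max\{|z|,\Lambda\})+\tfrac12a\sigma^2|v|.
\end{equation}
We use $W=\phi_0(y)e^{U(z)/\sigma^2}$, with $\phi_0$ as in \eqref{eq:phi0}. For
$\Lambda\le|z|<R$, equations \eqref{eq:generator} and \eqref{eq:phi0} give
\begin{equation}\label{eq:dwell-gen}
\begin{split}
 \sigma^2\cL W/W\le{}&a^2(\Lambda-2\sqrt\Lambda-r-y^2/2)+C\\
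 &+\mu e^{-y^2/2}J(z),
\end{split}
\end{equation}
where
\[
 J(z)=\avg{e^{-(z+v)^2/2}\big(e^{[U(z+kv)-U(z)]/\sigma^2}-1\big)}.
\]
To bound $J$, take $z\in[\Lambda,R)$ by symmetry. If $v\in[-2z,0]$, then
$z+kv\in[0,z]$ and the integrand is nonpositive. If moreover $v\in[-z-1,-z]$,
then
\[
 U(z)-U(z+kv)\ge U(z)-U(z-kz)\ge k/2=\sigma^2/4.
\]
By \eqref{eq:density}, these values contribute at most $-c/(\Lambda z)$. If
$v\notin[-2z,0]$, then $s=|z+v|>z$ and $|v|\le2s$. By \eqref{eq:U-step}, the
integrand is at most $e^{-s^2/2+as}\le e^{-z^2/4}$. As $z\ge\Lambda$ is large,
we conclude that
\[
 J(z)\le-\frac c{\Lambda|z|},\qquad\Lambda\le|z|<R.
\]

If $y^2/2\ge\Lambda-\sqrt\Lambda-r$, the right side of \eqref{eq:dwell-gen} is
at most $C-a^2\sqrt\Lambda$. Otherwise $\mu e^{-y^2/2}\ge|z|e^{\sqrt\Lambda}$,
and it is at most $C\Lambda-ce^{\sqrt\Lambda}/\Lambda$. Both quantities are
negative for large $\Lambda$. Thus $\cL W\le0$ on $\Lambda\le|z|<R$.

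For $|z|<\Lambda$, the differential part of $\cL W$ is at most
$C\sigma^{-2}\Lambda^2W$. By \eqref{eq:U-step}, the jump part is at most
\[
 I_0\phi_0(y)e^{U(\Lambda)/\sigma^2}\sup_{s\ge0}e^{-s^2/2+a(s+\Lambda)/2}.
\]
Consequently, $\cL W\le\phi_0(y)\exp(C\sigma^{-2}\Lambda\log\Lambda)$ on
$|z|<R$. The variance bound for $y_t$ gives $\E\phi_0(y_t)\le\sqrt2$. Since
$W(0,0)=1$, \eqref{eq:dynkin} and \eqref{eq:U-values} yield
\[
 \Prob\{\bar\tau_R\le T\}
 \le(1+T)e^{-(a\Lambda^2/2-C\Lambda^{3/2})/\sigma^2}.
\]
This is at most $1/4$ for $T=\exp[\sigma^{-2}(a\Lambda^2/2-C_3\Lambda^{3/2})]$
with a suitable constant $C_3$.

For $|z|\le R$, \eqref{eq:density} gives
$\avg{\ind_{\{|z+v|<L\}}}\ge c/(\Lambda\mu)$. By \eqref{eq:av-occ} and Fatou's
lemma, $\E\Theta\ge cT/(\Lambda\mu)$ for all large $\omega$. The factor
$c/(\Lambda\mu)$ is absorbed in the error term of \eqref{eq:dwell}.
\end{proof}

\section{Consequences for Brownian-Particle Confinement}\label{secVIII}
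\subsection{Flux required for exponential residence}
The first consequence identifies when a residence estimate on the scale of
\cite[Cor.~1]{Guay2026} can hold with photon counting.

\begin{corollary}\label{cor:flux}
Under Assumption~\ref{ass:model}, let $\sigma\to0$ with $I_0=I_0(\sigma)$ and
$I_b\le I_0$. Then
\[
 \liminf\sigma^2\log\Tres>0\quad\Longleftrightarrow\quad
 \liminf\sigma^2I_0>0,
\]
and the same equivalence holds for $\Tdw$.
\end{corollary}
\begin{proof}
By \eqref{eq:low}, $\sigma^2\log\Tdw\le C\sigma^2I_0+o(1)$. The converse follows
from \eqref{eq:low-ach}.
\end{proof}

Neither a higher probing frequency nor a different estimator can replace this
flux. The bound on $\Tdw$ also shows that an initial capture period would not
help.

\subsection{Growth of the trapping time with brightness}
In the normalization of \cite{Guay2026}, the P\'eclet number
\[
 \Pe:=2a/\sigma^2
\]
equals the physical strain rate times the squared spot width, divided by the
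diffusivity. It does not depend on the time unit, and a change of that unit
arranges $\sigma\le1$ for any given trap.

\begin{corollary}\label{cor:power}
Under Assumption~\ref{ass:model}, fix the plant, $\sigma$, and $L$, and let
$I_0\to\infty$. Then
\[
 \Tres=\begin{cases}
 I_0^{\Pe+o(1)},&I_b\text{ fixed},\\
 I_0^{\Pe/2+o(1)},&I_b/I_0\text{ fixed and positive}.
 \end{cases}
\]
If $I_b=0$, then $\Tdw=\exp[(\Pe/4+o(1))\log^2I_0]$.
\end{corollary}
\begin{proof}
By \eqref{eq:Lambda}, $\Lambda/\log I_0$ tends to $1$ in the first case and to
$1/2$ in the second. Substitute in \eqref{eq:res} and \eqref{eq:dwell}.
\end{proof}

These leading exponents do not depend on the width of the strip. The width
first appears in the second term of \eqref{eq:res}.

\begin{remark}\label{rem:sheet}
The passive axis is what makes the growth polynomial. Replace the spot by a
light sheet with intensity $I_0e^{-x^2/2}$ and no background. For large $\mu$,
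\[
 c\sqrt\mu\le\sigma^2\log\Tres\le C\sqrt\mu.
\]
Indeed, \eqref{eq:low-z} then holds without $\tau_y$, and \eqref{eq:low-gain}
gives $\lambda=c_0^2\sqrt\mu/\sigma^2$. This proves the lower bound. For the
upper bound, an interval of length $\mu^{-1/2}$ contains no candidate with
probability $e^{-\sqrt\mu/\sigma^2}$. Given this event, it ends outside the
strip with probability at least $e^{-C\sqrt\mu/\sigma^2}$, by \eqref{eq:tail}.
\end{remark}

\section{Conclusion}\label{secIX}
Photon counting limits the confinement available to every controller in a
saddle trap with one actuator and a Gaussian spot. At fixed flux, residence is
logarithmic in the inverse noise. For background rates up to the peak signal
rate, exponential residence returns exactly when the flux reaches the order of
the inverse noise variance. Well above that level, the stable coordinate sets
the optimal residence time and, without background, the optimal dwell time. A
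simple extremum-seeking law attains both expansions.

Three questions remain open. The constants multiplying $I_0$ in the exponents
of Theorem~\ref{thm:low} are not matched. The dwell-time expansion is proved
only without background. Finally, the required probing frequency is not
quantified, and the recapture waveform sweeps far outside the strip. Actuator
limits would leave all the upper bounds valid, but might prevent their
attainment.

\end{document}
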